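# Which Informative Informant Is the Worst? Exact Minimax Stopping for Symmetric Search and Selection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A searcher receives independent, identically distributed tips about which of $n$ cells holds a target, and must decide when to act. Atkinson, Kress and Lange studied this problem assuming that wrong tips are spread uniformly. We assume only that a tip is at least $\gamma>1$ times as likely to name the true cell as any given wrong cell. We prove that the optimal policy for uniform errors, ratio $\gamma$ and a uniform prior is exactly minimax for expected total cost. This holds for every $n$ and $\gamma$ and for a general class of symmetric costs, including random deadlines, sampling costs and budgets. The result solves the minimax total-cost form of sequential multinomial selection with an indifference zone. We prove the corresponding theorem for selecting the largest normal mean, when the variance is common and known and every alternative is observed in every period. If the deadline is geometric and missing it costs no more than a wrong decision, the conclusion extends to selecting $m$ of $n$ populations from a log-concave exponential family, with the two groups separated by known bounds.

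Keywords: whereabouts search, optimal stopping, ranking and selection, minimax, least favorable configuration

## 1 Introduction

A police unit looking for a kidnap victim has narrowed its search to a few buildings, and calls from the public keep arriving. Each call improves the picture, but each hour adds to the danger. The commander may trust that callers name the right building more often than any other. She is unlikely to know where their mistakes go. Callers may confuse neighboring addresses, repeat a rumor, or fall for a decoy. A rule that tells her when to act should be safe under all of these error patterns.

Atkinson et al. (2016) model this decision as an optimal stopping problem. Their informant has a known reliability and names all wrong cells with equal probability. This assumption makes the problem a dynamic program in the location probabilities. It also appears optimistic, because scattered errors seem less misleading than concentrated ones.

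We show that it is the worst case, once reliability is measured by the ratio $\gamma$ between the probabilities of naming the true cell and its strongest rival. From a uniform prior, the policy designed for uniform errors costs no more than predicted against any fixed informant whose ratio is at least $\gamma$. No policy has a better guarantee. For every informant with a smaller ratio, the guarantee fails when tips are sufficiently frequent.

The same question lies behind ranking and selection. Procedures in that field are designed at the *slippage configuration*, where all inferior alternatives are tied, and are meant to work throughout a much larger *preference zone*. We prove that the optimal sequential rule for the slippage configuration is minimax over the zone, for both multinomial cells and normal means. The criterion is expected total cost, the costs are symmetric, and the decision maker chooses when to stop but not what to observe. To our knowledge, exact minimax stopping rules for these two problems were not previously known for $n\ge3$.

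Section 2 states the problem and reviews earlier work, and Section 3 sets up the calculations. Sections 4 and 5 treat tips and normal readings. Section 6 considers several targets, and Section 7 a search that continues after a mistake. The proofs are collected in the Appendix.

## 2 The Problem

A target hides in one of $n\ge2$ cells. Tips are independent, and each names cell $j$ with probability $\theta_j$. The searcher does not know $\theta$. He knows a number $\gamma>1$ such that, if the target is in cell $i$, then
$$\theta_i\ge\gamma\,\theta_j\qquad\text{for all } j\ne i. \tag{1}$$
The preference zone $\Theta$ is the set of distributions that satisfy (1) for some $i$. Each $\theta\in\Theta$ determines the target's cell. The $n$ slippage configurations are those with equality in (1). They describe an informant with uniform errors and reliability $q=\gamma/(\gamma+n-1)$. We call this the *nominal* model.

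In the search problem of Atkinson et al. (2016), engaging a wrong cell costs 1 and an attack by the target costs $\alpha>0$. Any engagement or attack ends the search. If the searcher waits, the next tip precedes the attack with probability $\beta=1/(1+\rho)$, where $\rho>0$ is the ratio of the attack rate to the tip rate.

We allow more general costs. After $t$ tips the searcher may stop and choose a vector $a$ from a finite, possibly empty, set $\mathcal L_t\subset[0,\infty)^n$. His total cost is then $a_i$ if the target is in cell $i$. Never stopping costs $a_\infty\in[0,\infty]$. We call this a *symmetric cost structure* if each $\mathcal L_t$ is closed under permutations of the coordinates, some $\mathcal L_t$ is nonempty, and
$$a_\infty\le\liminf_{t\to\infty}\ \min\{a_i: a\in\mathcal L_t,\ 1\le i\le n\}. \tag{2}$$
A minimum over the empty set is $\infty$. Condition (2) says that never stopping is no worse than stopping very late.

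The search problem has this form. Deciding to engage after $t$ tips costs $\alpha(1-\beta^t)+\beta^t\mathbf 1\{\text{wrong cell}\}$, and $a_\infty=\alpha$. The classical selection problem also has this form, with cost $ct+\mathbf 1\{\text{wrong cell}\}$ for some $c>0$, and $a_\infty=\infty$. A budget of $k$ tips corresponds to $\mathcal L_t=\emptyset$ for $t>k$. The final decision may also be to abstain, to select a subset of cells, or to choose an order in which to search them.

Let $R(\pi,\theta)$ be the expected cost of a possibly randomized policy $\pi$. We seek a policy that attains
$$\inf_\pi\ \sup_{\theta\in\Theta}R(\pi,\theta).$$

The zone (1) was introduced by Bechhofer et al. (1959), following the formulation of Bechhofer (1954) for normal means. The slippage configuration minimizes the probability of correct selection for a fixed sample size (Kesten and Morse, 1959) and for inverse sampling (Cacoullos and Sobel, 1966). Hall (1959) and Eaton (1967) establish optimality properties of the natural fixed-sample rules. Gupta and Miescke (1984) obtain related results for the selection and elimination steps of sequential procedures. These results do not identify the best time to stop.

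The closest earlier work is that of Bechhofer et al. (1968). They stop when the nominal posterior probability of the leader reaches a given level, and prove that the probability of correct selection is at least that level throughout the zone. We use their symmetrization argument, which also underlies Frazier (2014). It controls the cost of stopping, but not the cost of waiting. Moreover, threshold rules need not be optimal for $n>2$, as Atkinson et al. (2016) show by example. Lorden (1977) constructs nearly optimal tests for finitely many parameter values. Tollefson et al. (2014) compute optimal multinomial procedures for a specified probability vector.

Exact minimax sequential rules are known for problems with two alternatives (DeGroot, 1960; Adusumilli, 2022). Fauß et al. (2020) give sufficient conditions for minimax tests of several hypotheses when the observation law may change with the history. Their least favorable laws depend on the data and are characterized implicitly. Chick et al. (2026) study total cost as a frequentist criterion for selection, and develop one-stage and two-stage procedures and a sequential heuristic.

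## 3 Mathematical Preliminaries

We compare two assessments of the same tips. One is the searcher's, which uses the nominal model. The other belongs to an observer who knows the true tip distribution up to the labeling of the cells.

### 3.1 Location and Pointing Probabilities

Let $s_j$ be the number of tips so far that name cell $j$. Starting from the uniform prior $u=(1/n,\dots,1/n)$, the nominal probabilities that cell $j$ holds the target and that the next tip names it are
$$p_j=p_j(s)=\frac{\gamma^{s_j}}{\sum_k\gamma^{s_k}},\qquad r_j=\frac{1+(\gamma-1)p_j}{\gamma+n-1}. \tag{3}$$
A tip for cell $j$ moves $p$ toward the unit vector $e_j$:
$$p^{(+j)}=(1-h_j)p+h_je_j,\qquad h_j=\frac{(\gamma-1)p_j}{1+(\gamma-1)p_j}. \tag{4}$$

Now fix $\theta\in\Theta$, and let $M=\max_j\theta_j$. Let $\vartheta$ be a uniformly random rearrangement of $\theta$, let $I$ be the position of its largest coordinate, and draw the tips from $\vartheta$. We call this the *actual* model. Its location and pointing probabilities are
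$$P_j=\mathbf P[I=j\mid s],\qquad \hat r_j=\mathbf E[\vartheta_j\mid s].$$
We consider only histories of positive probability, and write $\ell_j=P_j/p_j$.

**Proposition 1.** *The following hold in the actual model.*

*(a) If $s_i\ge s_j$, then $\ell_i\ge\ell_j$.*

*(b) Suppose that $s_i\ge s_j$, that $\varphi$ is nondecreasing, and that $D$ is an event about $\vartheta$ that is unchanged by interchanging $\vartheta_i$ and $\vartheta_j$. Then $\mathbf E[\varphi(\vartheta_i)\mathbf 1_D\mid s]\ge\mathbf E[\varphi(\vartheta_j)\mathbf 1_D\mid s]$.*

*(c) If $a$ minimizes $a\cdot p$ over a set closed under permutations, then $a\cdot P\le a\cdot p$.*

Part (a) is essentially the inequality of Bechhofer et al. (1968), and the other parts are standard rearrangement arguments. Appendix A includes the short proof. By part (c), the searcher never underestimates the cost of stopping.

### 3.2 Expected Cost

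Let $V_t(p)$ be the infimum of the nominal expected total cost when $t$ tips have arrived and the location probabilities are $p$. Conditioning on the first decision gives
$$V_t(p)=\min\Big(\min_{a\in\mathcal L_t}a\cdot p,\ \sum_j r_jV_{t+1}(p^{(+j)})\Big). \tag{5}$$
We work on the open simplex, where all coordinates of $p$ are positive. The function $V_t$ is symmetric, and it is concave because it is an infimum of linear functions. It is either bounded or identically infinite, and $V_0$ is bounded.

The *nominal policy* $\pi^*$ starts from $u$ and stops the first time the first term in (5) attains the minimum. It then chooses uniformly among the minimizing vectors $a$. For the search problem, $V_t=\alpha(1-\beta^t)+\beta^tC$, where
$$C(p)=\min\Big(1-\max_jp_j,\ (1-\beta)\alpha+\beta\sum_jr_jC(p^{(+j)})\Big). \tag{6}$$
In that case $\pi^*$ is the policy of Atkinson et al. (2016), with ties between cells broken at random.

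## 4 The Case of Tips

If nominal tips could be simulated by adding noise to the true tips, we could compare the two by the method of Blackwell (1953). This is not possible in general.

**Example 1.** Place four cells on a circle and let $\gamma=2$. The informant names the true cell with probability $1/2$ and each neighbor with probability $1/4$. This satisfies (1). The matrix of tip probabilities is singular, because rows 1 and 3 have the same sum as rows 2 and 4. The nominal matrix is nonsingular, so no random relabeling of a tip can produce it.

The next proposition supplies the comparison that we need. It says that the searcher never underestimates the cost of waiting.

**Proposition 2.** *For every $\theta\in\Theta$, every history, and every real-valued symmetric concave function $F$ on the open simplex,*
$$\sum_j\hat r_jF(p^{(+j)})\le\sum_jr_jF(p^{(+j)}).$$

The difficulty is that $F(p^{(+j)})$ need not be monotone in the rank of cell $j$. For $\gamma=2$, $s=(2,1,0)$ and $F(p)=1-\max_jp_j$, the three values are $3/11$, $5/9$ and $1/2$. A tip for the runner-up is the worst news, and concentrated errors can make it more likely. The proof in Appendix B uses the decrease in $F$ divided by the step length $h_j$, which is monotone in the rank.

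Together, Propositions 1 and 2 give the main result, proved in Appendix C.

**Theorem 1.** *Let $n\ge2$ and $\gamma>1$, and fix a symmetric cost structure. Then $R(\pi^*,\theta)\le V_0(u)$ for all $\theta\in\Theta$, with equality at the slippage configurations. Consequently,*
$$\sup_{\theta\in\Theta}R(\pi^*,\theta)=\inf_\pi\sup_{\theta\in\Theta}R(\pi,\theta)=V_0(u).$$

**Corollary 1.** *In the search problem, suppose that the target chooses both his cell and a fixed tip distribution satisfying (1). For all $\alpha,\rho>0$, the resulting zero-sum game has value $C(u)$. The policy $\pi^*$ is optimal for the searcher. Choosing a uniformly random cell and its slippage configuration is optimal for the target.*

Thus estimating the error pattern from the tips cannot improve the worst case. The theorem also applies when the searcher must engage within $k$ tips. By Proposition EC.7 of Atkinson et al. (2016), this restriction raises the nominal cost by at most $(1+\alpha)\beta^k$. A finite backward induction therefore gives a policy whose worst-case cost is within that amount of the minimax value.

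The zone (1) is exactly the set of informants for which the bound $C(u)$ holds at every tip rate.

**Proposition 3.** *In the search problem, fix $n$, $\gamma$ and $\alpha$. Suppose that the target is in cell $i$ and that the tip distribution violates (1). Then the expected cost of $\pi^*$, divided by $C(u)$, tends to infinity as $\rho\to0$.*

The proof is in Appendix D. An informant who is right with probability $q$, but whose errors are not uniform, violates (1). The searcher should therefore calibrate the model by the ratio to the strongest wrong cell, and not by the fraction of correct tips.

The uniform prior is also needed.

**Example 2.** Let $n=3$ and $\gamma=2$, and suppose that the searcher must choose a cell after exactly one tip. With prior $(0.55,0.35,0.10)$, the nominal Bayes rule chooses cell 2 if the tip names it, and cell 1 otherwise. Given a target in cell 1, its error probability is $1/4$ under uniform errors and $1/3$ under $\theta=(2/3,1/3,0)$. If errors remain uniform for the other two locations, the rule costs more than predicted.

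## 5 The Case of Normal Readings

Suppose now that every cell gives one reading in each period. The readings are independent and normal, with mean $\theta_j$ in cell $j$ and a known common variance, scaled to 1. For a given $\delta>0$, the preference zone of Bechhofer (1954) is
$$\Theta_\delta=\{\theta\in\mathbb R^n:\ \text{for some } i,\ \theta_i\ge\theta_j+\delta\text{ for all }j\ne i\}.$$
The target is the cell with the largest mean, and the slippage configurations are the vectors $\delta e_i$.

Let $s_j$ be the sum of the readings from cell $j$, and put $\gamma=e^\delta$. The nominal location probabilities are again given by (3). Define the actual model, $V_t$ and $\pi^*$ as before. Here $t$ counts periods, and the sum in (5) becomes a nominal expectation over the next vector of readings $Y$. Proposition 1 remains valid, and Proposition 2 has the following counterpart.

**Proposition 4.** *Let $\theta\in\Theta_\delta$, and let $F$ be bounded, symmetric and concave on the open simplex. Given $s$, the expectation of $F(p(s+Y))$ in the actual model is at most its expectation in the nominal model.*

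**Theorem 2.** *For normal readings, let $n\ge2$ and $\delta>0$, and fix a symmetric cost structure. Then*
$$\sup_{\theta\in\Theta_\delta}R(\pi^*,\theta)=\inf_\pi\sup_{\theta\in\Theta_\delta}R(\pi,\theta)=V_0(u),$$
*and the first supremum is attained at the slippage configurations.*

In economic applications, the loss from selecting cell $j$ is often the opportunity cost $\max_k\theta_k-\theta_j$. This loss grows as the means separate. The slippage configuration is still least favorable if sampling is cheap enough.

**Corollary 2.** *Let $c>0$, and let $V_0$ and $\pi^*$ correspond to the cost $ct+\delta\,\mathbf 1\{\text{wrong cell}\}$. If $V_0(u)\le\delta/5$, then $\pi^*$ is also minimax over $\Theta_\delta$ for $ct$ plus opportunity cost, with the same value $V_0(u)$. The condition holds whenever*
$$c\le\frac{\delta}{10\,\lceil4\delta^{-2}\log(5n)\rceil}.$$

Appendix E proves these three statements.

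## 6 Policy for Several Targets

For the search costs with $\alpha\le1$, a different argument covers more general sensors and goals. Suppose that an unknown set $A$ of $m$ cells holds targets, where $1\le m<n$ is known. In each period, every cell $j$ gives an independent reading with density
$$f_{\theta_j}(z)=e^{\theta_jz-\psi(\theta_j)}f_0(z).$$
Here $f_0$ is a log-concave density on $\mathbb R$, or a log-concave mass function on an interval of integers. The parameters lie in an open interval that contains $0$ and $\delta>0$ and on which $\psi$ is finite. Bernoulli alarms, Poisson counts and normal readings are examples. The searcher knows only that
$$\theta_j\ge\delta\ \text{ for }j\in A,\qquad\theta_j\le0\ \text{ for }j\notin A. \tag{7}$$

He may engage a set of $m$ cells, at cost 1 unless that set is $A$. If he waits, an attack of cost $\alpha$ ends the search before the next readings with probability $1-\beta$.

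In the nominal model, $A$ is uniformly distributed and (7) holds with equality. Given the sums $s$ of the readings, the probability of a set $B$ is proportional to
$$w_B(s)=\exp\Big(\delta\sum_{j\in B}s_j\Big).$$
Call an $m$-set *leading* if it maximizes $w_B(s)$. The policy $\pi^*$ engages as soon as engaging is nominally optimal, and chooses uniformly among the leading sets.

**Theorem 3.** *In this model, let $0<\alpha\le1$ and $0<\beta<1$. For every $A$ and every $\theta$ satisfying (7), the expected cost of $\pi^*$ is at most its nominal expected cost. Hence $\pi^*$ is minimax over these configurations.*

The proof is in Appendix F. For normal readings, $\pi^*$ depends only on differences between cells. It is then minimax over all configurations in which the $m$th largest mean exceeds the next by at least $\delta$.

## 7 Extensions

The distributions that satisfy (1) for a given cell form a convex set. Theorem 1 therefore covers a pool of anonymous informants who each satisfy (1), when the source of each tip is drawn independently. By averaging, its bound also holds when $\theta$ is drawn at random from $\Theta$ before the search, which makes the tips dependent.

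### 7.1 Search That Continues After a Mistake

In Section 8.1 of Atkinson et al. (2016), an engagement takes no time, and a wrong engagement removes one cell without ending the search. Later tips are drawn from the original distribution conditioned on the remaining cells. We give each wrong engagement the same cost 1, and an attack the cost $\alpha$.

**Proposition 5.** *In this model, for all $\alpha,\rho>0$, it is nominally optimal to choose a remaining cell with the most tips whenever engaging is optimal. The nominal policy that starts from $u$, engages when indifferent, and chooses uniformly among such cells is minimax over $\Theta$.*

The proof is in Appendix G.

## 8 Summary and Conclusions

Among fixed informants who favor the true cell by a factor of at least $\gamma$, the one with uniform errors and ratio exactly $\gamma$ is least favorable. Under symmetric costs, the dynamic program for that informant solves the minimax problem for all of them. The same holds for normal means with a known common variance. It also holds for several targets under the assumptions of Section 6.

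The theorems concern total cost. They do not assert that the error probability and the expected sample size are separately largest at the slippage configuration. They also do not cover informants who change their behavior during the search, or searchers who choose which cells to observe. We do not know whether Theorem 3 remains true for $\alpha>1$.

# Appendix

## A Proposition 1: Ordering of the Actual Probabilities

Given $s$, an arrangement $v$ of $\theta$ has posterior weight proportional to $W(v)=\prod_kv_k^{s_k}$, with $0^0=1$. Let $v'$ be $v$ with coordinates $i$ and $j$ interchanged, and let $d=s_i-s_j\ge0$. Then $W(v)=Kv_i^d$ and $W(v')=Kv_j^d$ for a common factor $K\ge0$.

If $v_i=M$, then $v_i\ge\gamma v_j$, so $W(v)\ge\gamma^dW(v')$. Summing over such $v$ gives $P_i\ge\gamma^dP_j$. Since $p_i=\gamma^dp_j$, this proves (a).

For every $v$ we have $(\varphi(v_i)-\varphi(v_j))(W(v)-W(v'))\ge0$. Summing over $v\in D$ proves (b).

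For (c), note that $p_i>p_j$ implies $a_i\le a_j$, since otherwise interchanging $a_i$ and $a_j$ would lower $a\cdot p$. If $p_i=p_j$, then $\ell_i=\ell_j$ by (a). Hence $(a_i-a_j)(\ell_i-\ell_j)\le0$ for all $i,j$. Multiplying by $p_ip_j$ and summing gives $2(a\cdot P-a\cdot p)\le0$.

For normal readings the weight is $W(v)=e^{v\cdot s}$, because all arrangements have the same Euclidean norm. The same proof applies with $e^{v_k}$ in place of $v_k$ in the weights. ∎

## B Proposition 2: The Cost of Waiting

Label the cells so that $s_1\ge\dots\ge s_n$, and write $\langle f\rangle=\sum_jp_jf_j$. We use Chebyshev's sum inequality: two nonincreasing sequences have nonnegative covariance under any probability weights.

**Lemma B.1.** *Let $f$, $g$ and $h$ be nonincreasing sequences with $h\ge0$, $\langle f\rangle\ge0$ and $\langle g\rangle\ge0$. Then $\langle hfg\rangle\ge0$.*

*Proof.* On an initial segment $\{1,\dots,k\}$, the $p$-weighted averages of $f$ and $g$ are at least their overall averages, so they are nonnegative. Chebyshev's inequality on the segment gives $\sum_{j\le k}p_jf_jg_j\ge0$. Finally, $h$ is a nonnegative combination of indicators of initial segments. □

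For $0<\varepsilon<1$, define the slope
$$g(j,\varepsilon)=\frac{F(p)-F((1-\varepsilon)p+\varepsilon e_j)}{\varepsilon}.$$

**Lemma B.2.** *The slope $g(j,\varepsilon)$ is nondecreasing in $\varepsilon$ and nonincreasing in $j$.*

*Proof.* The first claim follows from concavity. For the second, let $i<j$, $x=(1-\varepsilon)p_i$ and $y=(1-\varepsilon)p_j$, so that $x\ge y$. The points $(1-\varepsilon)p+\varepsilon e_i$ and $(1-\varepsilon)p+\varepsilon e_j$ differ only in coordinates $i$ and $j$, where they equal $(x+\varepsilon,y)$ and $(x,y+\varepsilon)$. The second pair is a convex combination of the first and its transpose. By symmetry and concavity, $F$ is at least as large at the second point. □

Put $g_j=g(j,h_j)$, with $h_j$ as in (4). The sequence $h$ is nonincreasing, so $g$ is nonincreasing by Lemma B.2. Since $F(p^{(+j)})=F(p)-h_jg_j$, we must prove that $\sum_j(\hat r_j-r_j)h_jg_j\ge0$.

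Equations (3) and (4) give
$$r_jh_j=\frac{\gamma-1}{\gamma+n-1}\,p_j. \tag{B.1}$$
Also $\sum_jr_jp^{(+j)}=p$, so Jensen's inequality gives $\sum_jr_jh_jg_j\ge0$. Hence $\langle g\rangle\ge0$. Let $\tilde g=g-\langle g\rangle$. By (B.1), $\sum_jr_jh_j\tilde g_j=0$, and therefore
$$\sum_j(\hat r_j-r_j)h_jg_j=\langle g\rangle\sum_j(\hat r_j-r_j)h_j+\sum_j\hat r_jh_j\tilde g_j. \tag{B.2}$$
We show that both sums on the right are nonnegative.

### B.1 The First Sum

Let $\bar h=\frac1n\sum_jh_j$ and fix $i$. By Proposition 1(b), the numbers $\mathbf E[\vartheta_j\mathbf 1\{I=i\}\mid s]$, for $j\ne i$, are nonincreasing in $j$. They add up to $(1-M)P_i$. Apply Chebyshev's inequality with equal weights to these numbers and $(h_j)_{j\ne i}$, and then sum over $i$:
$$\sum_j\hat r_jh_j\ \ge\ \sum_iP_i\Big(Mh_i+\frac{1-M}{n-1}(n\bar h-h_i)\Big)=\bar h+\frac{nM-1}{n-1}\big(\langle\ell h\rangle-\bar h\big).$$
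In the nominal model the same calculation is exact:
$$\sum_jr_jh_j=\bar h+\frac{nq-1}{n-1}\big(\langle h\rangle-\bar h\big).$$
Condition (1) implies $1\le M+(n-1)M/\gamma$, so $M\ge q>1/n$. The sequences $\ell$, $p$ and $h$ are nonincreasing, and $\langle\ell\rangle=1$. Chebyshev's inequality therefore gives $\langle\ell h\rangle\ge\langle h\rangle\ge\bar h$. Thus the first sum is nonnegative.

### B.2 The Second Sum

By (1),
$$\vartheta_j=\frac M\gamma\Big(\min(\gamma\vartheta_j/M,\,1)+(\gamma-1)\mathbf 1\{I=j\}\Big).$$
Let $y_j=\mathbf E[\min(\gamma\vartheta_j/M,1)\mid s]$. This sequence lies in $[0,1]$ and is nonincreasing by Proposition 1(b). We have $\hat r_j=(M/\gamma)(y_j+(\gamma-1)p_j\ell_j)$, so (4) gives
$$\hat r_jh_j=\frac{M(\gamma-1)}{\gamma}\,p_j\big(y_j(1-h_j)+\ell_jh_j\big).$$

Let $k$ be the last index with $\tilde g_k\ge0$. Then $(y_j-y_k)\tilde g_j\ge0$ for every $j$. Using $h_j\le1$ and $\langle\tilde g\rangle=0$, we obtain
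$$\big\langle(y(1-h)+\ell h)\,\tilde g\big\rangle\ \ge\ \big\langle(y_k(1-h)+\ell h)\,\tilde g\big\rangle=\big\langle h\,(\ell-y_k)\,\tilde g\big\rangle .$$
The sequence $\ell-y_k$ is nonincreasing and has average $1-y_k\ge0$. The last expression is therefore nonnegative by Lemma B.1. Hence the second sum in (B.2) is nonnegative. ∎

## C Theorem 1: The Nominal Policy Is Minimax

Fix $\theta\in\Theta$. The policy $\pi^*$ treats the cells symmetrically, so its cost is the same at all rearrangements of $\theta$. Thus $R(\pi^*,\theta)$ equals its expected cost in the actual model.

Let $T$ be its stopping time, let $s(t)$ be the counts after $t$ tips, and put $Z_t=V_t(p(s(t)))$. On $\{T>t\}$, $Z_t$ equals the second term in (5). By induction, $V_{t+1}$ is finite whenever this event can occur. Proposition 2 with $F=V_{t+1}$ shows that $Z_{\min(t,T)}$ is a supermartingale in the actual model. Hence $\mathbf E[Z_{\min(t,T)}]\le V_0(u)$.

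By Proposition 1(c), the conditional expected cost on stopping is at most $Z_T$. On $\{T>t\}$ we have $Z_t\ge b_t$, where $b_t$ is the infimum of $a_\infty$ and all coordinates of vectors in $\bigcup_{k\ge t}\mathcal L_k$. Therefore
$$\mathbf E[\text{cost};\,T\le t]+b_t\,\mathbf P[T=\infty]\le V_0(u),$$
with the convention $\infty\cdot0=0$. By (2), $b_t$ increases to $a_\infty$. Monotone convergence gives $R(\pi^*,\theta)\le V_0(u)$.

Conversely, by the definition of $V_0$, every policy has average cost at least $V_0(u)$ over the $n$ slippage configurations. No policy can therefore have a smaller worst-case cost, and $\pi^*$ has cost exactly $V_0(u)$ at each of these configurations. Corollary 1 is the special case of the search costs. ∎

## D Proposition 3: Informants Outside the Zone

Let the target be in cell 1, and let cell 2 be a most frequently named wrong cell. Since (1) fails, $\eta=\theta_2/\max(\theta_1,\theta_2)$ lies in $(1/\gamma,1]$.

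Let $k$ be the smallest nonnegative integer with $(n-1)\gamma^{-k}\le(1-\beta)\alpha$. Then $k=\log_\gamma(1/\rho)+O(1)$ as $\rho\to0$. If the largest count exceeds the second largest by $k$, then $1-\max_jp_j\le(1-\beta)\alpha$, and $\pi^*$ engages by (6). This lead starts at 0 and changes by at most 1 per tip. It is therefore at most $k$ at any engagement.

Let $z_j$ be the probability that $\pi^*$ engages cell $j$ before the attack. Consider the histories that end with the engagement of cell 1 and in which cell $j\ne1$ has a second-largest count. Interchanging the labels $j$ and 2 does not lower their probability, because $\theta_2\ge\theta_j$. The histories of this kind with $j=2$ thus have probability at least $z_1/(n-1)$.

In those histories $0\le s_1-s_2\le k$. Interchanging the labels 1 and 2 produces histories that end with the engagement of cell 2, with at least $\eta^k$ times the original probability. Hence $z_2\ge\eta^kz_1/(n-1)$.

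The expected cost is at least $z_2$, and at least $\min(\alpha,1)(1-z_1)$. Considering $z_1\ge1/2$ and $z_1<1/2$ separately, we find that for small $\rho$ it is at least a positive constant times $\rho^b$, where $b=\log_\gamma(1/\eta)<1$.

In the nominal model, the searcher could instead wait for exactly $t$ tips and engage a leader. Hoeffding's inequality gives
$$C(u)\le\alpha\rho t+(n-1)\exp\big(-tq^2(1-1/\gamma)^2/2\big).$$
Taking $t$ to be a sufficiently large multiple of $\log(1/\rho)$, rounded up, gives $C(u)=O(\rho\log(1/\rho))=o(\rho^b)$. ∎

## E Normal Readings

### E.1 Proposition 4

We divide one period into infinitesimal steps. Let $Z$ be a standard normal vector, and put $L_i=\exp(\delta\sqrt\tau Z_i-\delta^2\tau/2)$. Extend $F$ to positive vectors by $\hat F(w)=(\sum_iw_i)F(w/\sum_iw_i)$, which is concave. For $0<\tau\le1$, define
$$F_\tau(p)=\mathbf E\,\hat F(p_1L_1,\dots,p_nL_n),\qquad U(\tau,z)=F_\tau(p(z)).$$
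Each $F_\tau$ is symmetric, concave and bounded by $\sup|F|$. At $\tau=1$, the sum $\sum_ip_iL_i$ is the nominal density of $Y$ relative to the standard normal law. Hence $U(1,s)$ is the nominal expectation in the proposition.

With $N(z)=\sum_ie^{\delta z_i}$, we have
$$N(z)U(\tau,z)=e^{-\delta^2\tau/2}\,\mathbf E\big[N(z+\sqrt\tau Z)\,F(p(z+\sqrt\tau Z))\big].$$
This Gaussian convolution shows that $U$ is smooth for $\tau>0$, and that $\nabla U$ is bounded when $\tau$ is bounded away from 0. Since $F$ is continuous, $U(\tau,z)\to F(p(z))$ locally uniformly as $\tau\to0$. The heat equation, together with $\Delta N=\delta^2N$ and $\nabla N=\delta Np$, gives
$$\partial_\tau U=\tfrac12\Delta U+\delta\,p(z)\cdot\nabla U. \tag{E.1}$$

Let $\mu(z)$ be the mean of $\vartheta$ under the weights $e^{v\cdot z}$. We claim that
$$(\mu(z)-\delta p(z))\cdot\nabla U(\tau,z)\le0. \tag{E.2}$$
Label the cells so that $z_1\ge\dots\ge z_n$. Increasing $z_j$ moves $p$ along the segment toward $e_j$, with velocity $\delta p_j(e_j-p)$. Hence $\partial_jU=-\delta p_jg_j$, where $g_j=\lim_{\varepsilon\downarrow0}g(j,\varepsilon)$ is computed for $F_\tau$. By Lemma B.2, $g$ is nonincreasing. Adding a constant to all coordinates of $z$ does not change $U$, so $\langle g\rangle=0$.

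Since $\vartheta_j=\min(\vartheta_j,M-\delta)+\delta\mathbf 1\{I=j\}$, we can write $\mu_j=y_j+\delta p_j\ell_j$, where $y$ is nonincreasing by Proposition 1(b). The left side of (E.2) equals
$$-\delta\langle yg\rangle-\delta^2\langle p\,(\ell-1)\,g\rangle .$$
The first average is nonnegative by Chebyshev's inequality. The second is nonnegative by Lemma B.1 with $h=p$. This proves (E.2).

Now draw $\vartheta$ from its actual posterior given $s$, and let $X_\tau=s+\tau\vartheta+B_\tau$, where $B$ is an independent standard Brownian motion. Then $X_1$ has the actual law of $s+Y$, and Bayes' rule gives $\mathbf E[\vartheta\mid X_\tau]=\mu(X_\tau)$. For $0<\sigma<1$, Itô's formula, (E.1) and (E.2) give
$$\mathbf E\,U(1-\sigma,X_\sigma)-U(1,s)=\int_0^\sigma\mathbf E\big[(\mu(X_\tau)-\delta p(X_\tau))\cdot\nabla U(1-\tau,X_\tau)\big]\,d\tau\le0.$$
Letting $\sigma\to1$ and using bounded convergence completes the proof. ∎

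### E.2 Theorem 2

Each finite $V_t$ is the infimum of a countable subfamily of its defining linear functions. Nearly optimal continuations can therefore be chosen measurably, and the normal version of (5) holds. The proof in Appendix C now applies with Proposition 4 in place of Proposition 2. ∎

### E.3 Corollary 2

The two losses agree at the slippage configurations, so the lower bound $V_0(u)$ is unchanged. For the upper bound, we need only replace Proposition 1(c) in Appendix C. Suppose that $\pi^*$ stops and selects cell 1, and let $\varepsilon=1-p_1$. We must show that
$$\mathbf E[M-\vartheta_1-\delta\varepsilon\mid s]\le0. \tag{E.3}$$

We have $V_t=ct+V_0$, and the symmetric concave function $V_0$ is largest at $u$. Hence $\delta\varepsilon=V_0(p)\le\delta/5$, so $p_1\ge4/5$. For $j>1$, the lead $d_j=s_1-s_j$ then satisfies
$$\delta p_1d_j=p_1\log(p_1/p_j)\ge\tfrac45\log4>1. \tag{E.4}$$

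Group each arrangement $v$ having $v_1=M$ with the $n-1$ arrangements obtained by interchanging coordinate 1 with another coordinate. These groups partition the arrangements. With $x_j=M-v_j\ge\delta$, the contribution of a group to (E.3) is a positive multiple of
$$-\delta\varepsilon+\sum_{j>1}(x_j-\delta\varepsilon)e^{-x_jd_j}.$$
By (E.4), the function $(x-\delta\varepsilon)e^{-xd_j}$ decreases for $x\ge\delta$. The expression is therefore at most $-\delta\varepsilon+\delta p_1\sum_{j>1}p_j/p_1=0$. This proves (E.3).

Finally, take $t=\lceil4\delta^{-2}\log(5n)\rceil$. Selecting the leader after $t$ periods has nominal error probability at most $\frac{n-1}{2}e^{-\delta^2t/4}\le1/10$. Thus $V_0(u)\le ct+\delta/10$, which gives the sufficient condition. ∎

## F Theorem 3: Several Targets

Let $R_B(s)$ be the expected future cost of $\pi^*$ from state $s$, when the target set is $B$ and future readings are nominal. By discounted dynamic programming, $\pi^*$ minimizes $\sum_Bw_B(s)R_B$ from every state. All costs lie in $[0,1]$ because $\alpha\le1$. For integer readings, the integrals below are sums.

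### F.1 Monotonicity of the Engage Regions

Engaging $B^*$ is optimal at $s$ if and only if the cost vector $R'$ of every policy satisfies
$$w_{B^*}(s)R'_{B^*}\ge\sum_{B\ne B^*}w_B(s)(1-R'_B). \tag{F.1}$$
All terms are nonnegative, so (F.1) is preserved when the ratios $w_B/w_{B^*}$ decrease. Engaging $B^*$ therefore remains optimal if we raise $s_j$ for $j\in B^*$, or lower $s_j$ for $j\notin B^*$.

**Lemma F.1.** *Let $s'=s+\varepsilon e_j$ with $\varepsilon>0$. If $\pi^*$ engages at $s$ or at $s'$, then at least one of the following holds.*

*(i) It engages at $s'$, and every leading set at $s'$ contains $j$.*

*(ii) It engages at $s$, and no leading set at $s$ contains $j$.*

*Proof.* Suppose that it engages at $s'$ and that a leading set $B$ at $s'$ omits $j$. Then engaging $B$ is optimal at $s$, and $s_j<\min_{i\in B}s_i$. This gives (ii). Suppose that it engages at $s$ and that a leading set $B$ at $s$ contains $j$. Then engaging $B$ is optimal at $s'$, and $s'_j>\max_{i\notin B}s_i$. This gives (i). □

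### F.2 Changing the Parameters One Period at a Time

Fix $A$ and $\theta$ satisfying (7). Let $\theta^0=\delta\mathbf 1_A$ and $\eta=\theta-\theta^0$. Thus $\eta_j\ge0$ on $A$ and $\eta_j\le0$ elsewhere.

For $t\ge1$ and $\lambda\in[0,1]$, consider readings with parameter $\theta$ before period $t$, parameter $\theta^0+\lambda\eta$ in period $t$, and parameter $\theta^0$ afterwards. Generate all readings whether or not the search has ended. Let $Y$ be the readings of period $t$, and let $H(t,\lambda)$ be the expected cost of $\pi^*$. Differentiating the density of $Y$ gives
$$\partial_\lambda H(t,\lambda)=\sum_j\eta_j\operatorname{Cov}(Y_j,\text{cost}). \tag{F.2}$$

**Lemma F.2.** *The expected cost given $Y_j=y$ is nondecreasing in $y$ if $j\notin A$, and nonincreasing if $j\in A$.*

The lemma makes every term in (F.2) nonpositive. Since $H(t,1)=H(t+1,0)$, it follows that $H(t,1)\le H(1,0)$ for all $t$. By symmetry, $H(1,0)$ is the nominal optimal cost. The cost under $\theta$ differs from $H(t,1)$ by at most $\beta^t$, so it is at most $H(1,0)$. Every policy has average cost at least $H(1,0)$ over the nominal configurations. This proves the theorem, subject to the lemma.

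### F.3 Proof of Lemma F.2

First let $j\notin A$. Run the policy twice, with $Y_j=y$ and with $Y_j=y+\varepsilon$ for some $\varepsilon>0$. Use the same attack time and the same other readings. The expected costs can differ only if the first engagement in either run occurs in some period $k\ge t$, before the attack. The states are then $s$ and $s'=s+\varepsilon e_j$. All later readings are nominal, so the expected difference is $R_A(s')-R_A(s)$.

In case (i) of Lemma F.1, $R_A(s')=1$ and the difference is nonnegative. It remains to treat case (ii).

Fix $k$, and condition on survival to period $k$ and on the readings of cell $j$ through that period. Let $x$ be the vector of sums for the other $n-1$ cells. Let $D$ be the event that the first engagement occurs in period $k$ and that (ii) holds. In each period, $D$ imposes a condition on $x$ that is symmetric in its coordinates.

**The density of $x$ on $D$.** Write $x^{il}$ for $x$ with coordinates $i$ and $l$ interchanged. Call a function $G\ge0$ *aligned* if
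$$G(x)\ge G(x^{il})\qquad\text{whenever } i\in A,\ l\notin A\cup\{j\},\ x_i\ge x_l.$$
Nonnegative symmetric functions are aligned, and so is $e^{b\,\eta\cdot x}$ for $b\ge0$. Here inner products omit coordinate $j$. Products of aligned functions are aligned.

Convolution with $\phi(x)=\prod_{i\ne j}f_0(x_i)$ also preserves alignment. This is a case of the composition principle of Hollander et al. (1977). Indeed,
$$(G*\phi)(x)-(G*\phi)(x^{il})=\int_{z_i>z_l}\big(G(z)-G(z^{il})\big)\big(\phi(x-z)-\phi(x-z^{il})\big)\,dz,$$
and the second factor is nonnegative for $x_i\ge x_l$ because $f_0$ is log-concave.

Let $S$ be the subprobability density of $x$ in period $t-1$, on the conditions imposed so far, when the other cells have parameter 0. It is symmetric. Under $\theta$, the corresponding density is proportional to $e^{\theta\cdot x}S(x)$. After the readings of period $t$, the density is proportional to
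$$w_A(x)\,e^{\lambda\eta\cdot x}\,(\tilde S*\phi)(x),\qquad\text{where }\tilde S(x)=e^{(1-\lambda)\eta\cdot x}S(x).$$
For $t=1$, the convolution is replaced by $\phi$.

This is $w_A$ times an aligned function. Each condition imposed by $D$ multiplies the aligned factor by a symmetric indicator. Each later period convolves it with $\phi$ and multiplies it by a constant. The convolutions are finite, because $f_0$ is bounded and every $\eta_i$ lies in the parameter interval. Hence the subprobability density of $x$ on $D$ is $w_AG$ with $G$ aligned.

**Averaging over labels.** For a permutation $\sigma$ of the cells other than $j$, let $x^\sigma_i=x_{\sigma(i)}$. For each $m$-set $B$ that omits $j$, put
$$G_B(x)=\frac1{(n-1)!}\sum_{\sigma:\ \sigma(A)=B}G(x^\sigma).$$
Since $\pi^*$ treats the cells symmetrically, a change of variables gives
$$\int w_AG\,\big(R_A(s')-R_A(s)\big)\,dx=\int\sum_{B\not\ni j}w_BG_B\,\big(R_B(s')-R_B(s)\big)\,dx. \tag{F.3}$$
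The integrand on the right vanishes unless (ii) holds. In that case every leading set $B^*$ at $s$ omits $j$.

By alignment, $G_B(x)$ does not increase when a member $i$ of $B$ is replaced by a nonmember $l\ne j$ with $x_l\le x_i$. Every $B$ that omits $j$ can be reached from $B^*$ by such replacements. Therefore $G_B\le G_{B^*}$, and
$$\sum_{B\not\ni j}w_BG_B\big(R_B(s')-\mathbf 1\{B\ne B^*\}\big)\ \ge\ G_{B^*}\Big(w_{B^*}(s)R_{B^*}(s')-\sum_{B\ne B^*}w_B(s)\big(1-R_B(s')\big)\Big).$$
The last sum ranges over all $m$-sets other than $B^*$; including those that contain $j$ only lowers the right side. The right side is nonnegative by (F.1), applied to the policy that acts as if the state were $s'$.

The average of $\mathbf 1\{B\ne B^*\}$ over the leading sets $B^*$ is $R_B(s)$. Hence (F.3) is nonnegative. Averaging over the readings of cell $j$ and summing over $k$, with the survival weights $\beta^k$, proves the lemma for $j\notin A$.

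For $j\in A$, negate all readings. Replace $f_0(z)$ by the log-concave function $f_\delta(-z)$, each parameter $\theta_i$ by $\delta-\theta_i$, and each set by its complement. This is the same decision problem with $n-m$ targets, and $j$ is not among them. The first case shows that the expected cost is nondecreasing in $-Y_j$. ∎

## G Proposition 5: Search That Continues After a Mistake

Let $C(p)$ now denote the nominal optimal cost in this model, where $p$ is a distribution on the remaining cells. It is symmetric and concave, and it equals 0 when one cell remains. Waiting has the same form as in (6), with $n$ replaced by the number of remaining cells. Engaging cell $j$ costs $(1-p_j)(1+C(p^{(-j)}))$, where $p^{(-j)}$ is $p$ conditioned on cell $j$ being empty.

This engagement cost is a symmetric function of the unnormalized vector $(p_i)_{i\ne j}$. It is nondecreasing in each coordinate, because it is an infimum of linear functions with nonnegative coefficients. Deleting a largest coordinate of $p$ therefore minimizes it, which proves the first claim.

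In the actual model, condition on the history and on the values of $\vartheta$ in the removed cells. These values determine the normalizing factors of all past tips. The arrangements of the remaining values thus have posterior weights proportional to $\prod_kv_k^{s_k}$, with the product taken over the remaining cells. While the search continues, these values include $M$, and after normalization they satisfy (1). Propositions 1 and 2 therefore apply to the remaining cells.

When the policy waits, Proposition 2 bounds the expected immediate cost plus the next value of $C$ by $C(p)$. When it engages a leader $j$, Proposition 1(a) gives $P_j\ge p_j$, so
$$(1-P_j)\big(1+C(p^{(-j)})\big)\le C(p).$$
Both bounds survive averaging over the values in the removed cells.

The accumulated cost plus the current value of $C$, taken as 0 once the search ends, is therefore a nonnegative supermartingale. By monotone convergence, the expected total cost is at most $C(u)$. The symmetry argument and the lower bound of Appendix C complete the proof. ∎
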